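\documentclass[11pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cell}[1]{\mathcal{P}_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\low}{\mathrm{low}}
\newcommand{\Wver}{W_{\mathrm{ver}}}

\title{The Worst-Case Regret of HOO with Mini-Batches and Deepest-Node Output
is U-Shaped in the Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Worst-Case Regret of HOO with Mini-Batches}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Optimistic Optimization with mini-batches (HOO-MB) is a bandit
algorithm for verification and parameter synthesis of continuous-state Markov
chains. It spends $N$ simulations in batches of size $b$, grows a tree of
cells, and returns a point of a deepest cell. Its stated regret bound favors
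small batches, whereas its measured regret was reported to fall with $b$ before
it rises. We determine its worst-case expected simple regret under its original
assumptions: sub-Gaussian noise, known smoothness around the maximum, and
near-optimality dimension at most $d$, where $d>0$. Up to logarithmic factors
the regret is $b^{-1/2}+(b/N)^{1/d}$, and the lower bound holds already for
one-step verification problems. For $b=N^\alpha$, the stated bound is therefore
false when $\alpha<2/(d+4)$ and can be improved by a power of $N$ when
$2/(d+4)<\alpha<1$. The best batch size is about $N^{2/(d+2)}$. For general
sub-Gaussian observations, midpoint sampling and $b\le N^{2/(d+2)-\delta}$ with
fixed $\delta>0$, we also determine the logarithms: the worst-case regret is
$\ln(2b)/(\sqrt b\ln N)$ up to powers of $\ln\ln N$. Without batching it is
thus $(\ln N)^{-1+o(1)}$.
\end{abstract}

\section{Introduction}
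\label{sec:intro}

An optimistic tree search for the maximum of a noisy function has to decide
where to sample and what to return. For Hierarchical Optimistic Optimization
(HOO) the first decision is well understood. A uniformly random choice among
its $N$ sampled points has expected regret $\tilde O(N^{-1/(d+2)})$, where $d$
is the near-optimality dimension~\cite{bubeck,sen}. A user looking for the most
dangerous initial state of a system would prefer the point on which the search
has concentrated, and the natural candidate is the deepest node of the tree.
Grill, Valko and Munos~\cite{grill} expected this choice to perform better in
practice, but did not analyze it.

Musavi, Sun, Mitra, Dullerud and Shakkottai~\cite{musavi} adopt this output rule
in HOO-MB, the algorithm behind their verification tool HooVer. (The approach
was later extended to hybrid state spaces~\cite{hyhoover}.) HOO-MB simulates
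each chosen point $b$ times, which makes the tree $b$ times smaller.
Theorem~1 of~\cite{musavi} states a bound on the simple regret $S_N$ that
implies
\begin{equation}
\label{eq:claim}
\E[S_N]=O\Big(\Big(\frac{\ln N+b}{N}\Big)^{1/(d+2)}\Big).
\end{equation}
On this account, batching saves memory at some cost in accuracy. The same paper
reports, however, that the measured regret first decreases and then increases
with $b$, and it asks for a theory of this behavior.

In this paper we determine the worst-case expected regret of HOO-MB as a
function of $N$ and $b$, under the noise and smoothness assumptions
of~\cite{musavi} and for $d>0$. We prove three results.
(1)~Up to logarithmic factors the regret is $b^{-1/2}+(b/N)^{1/d}$, even when
restricted to verification problems (Theorem~\ref{th:main}). So
\eqref{eq:claim} is false for small batches and loose for large ones, and the
rate $N^{-1/(d+2)}$ requires batches of size about $N^{2/(d+2)}$.
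(2)~For every fixed $b$ there is a single Markov chain on which the expected
regret is at least $1/\mathrm{polylog}(N)$ for all large $N$, whichever points
are sampled inside the cells. The decay remains slower than every power of $N$
if the factor $\ln m$ in the confidence widths is enlarged to a nondecreasing
function of order at most $m^{1/7}$ (Proposition~\ref{pr:trap}).
(3)~For general sub-Gaussian observations, midpoint sampling and
$b\le N^{2/(d+2)-\delta}$, the regret is $\ln(2b)/(\sqrt b\ln N)$ up to powers
of $\ln\ln N$ (Theorem~\ref{th:sharp}).

The cause is that depth grows at very different speeds in different cells. Near
the maximum the objective is smooth, so the tree is balanced and reaches depth
only $O(\ln N)$ in the whole run. In a rough suboptimal cell, that depth can be
reached in $\mathrm{polylog}(N)$ rounds. It is therefore enough for noise to
hide the maximum during the first $\mathrm{polylog}(N)$ rounds. The rest of the
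budget cannot undo the damage.

Several ingredients come from earlier work. That anytime upper confidence bound
policies neglect the best arm for $m$ rounds with probability only polynomially
small in $m$ is known~\cite{audibert,salomon,fan}. Our first example is a
relative of the chain of Coquelin and Munos~\cite{coquelin,orseau}. Their chain
delays the discovery of the optimum, while ours creates depth away from it. The
closest upper bound is that of StoSOO~\cite[Theorem~1]{valko}, a different
algorithm that also samples each node a fixed number of times and returns a
deepest expanded node. It has two terms of the same kind as ours. The upper
bound in Theorem~\ref{th:main} and the lower bound $(b/N)^{1/d}$ follow standard
lines. The main contributions are the lower bounds for small batches and the
upper bound that matches them in Theorem~\ref{th:sharp}. We know of no earlier
lower bound specific to the deepest node of HOO.

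\section{Model and problem statement}
\label{sec:model}

We maximize a function $f$ on $[0,1)$, partitioned into half-open dyadic
intervals. A node $v$ of the infinite binary tree has depth $|v|$, cell
$\cell v$ and, unless it is the root, a sibling $v'$. A \emph{ray from $v$} is
an infinite downward path that starts at $v$. Two nodes are
\emph{incomparable} if their cells are disjoint. Fix $\sigma,\nu>0$ and
$\rho\in(0,1)$, and write
\[
\eps_h=\nu\rho^h,\qquad f^*=\sup f,\qquad g=f^*-f,\qquad
\Delta_v=\inf_{\cell v}g .
\]

\begin{definition}
\label{def:class}
Let $0<d\le\log_{1/\rho}2$ and $\kappa\ge1$. An \emph{instance} is a function
$f$ with a unique maximizer, together with a distribution of observations at
each point, such that:
\begin{enumerate}
\item[(i)] observations at $x$ are independent draws from a
$\sigma^2$-sub-Gaussian distribution with mean $f(x)$;
\item[(ii)] $g(x)\le\Delta_v+\max\{\Delta_v,\eps_{|v|}\}$ for all nodes $v$ and
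all $x\in\cell v$;
\item[(iii)] for every $h$, the set
$I_h=\{v:|v|=h,\ \Delta_v\le2\eps_h\}$ of \emph{near-optimal} nodes has at most
$\kappa\rho^{-dh}$ elements.
\end{enumerate}
\end{definition}

Condition (i) is Assumption~1 of~\cite{musavi}. Condition (ii) is their
Assumption~2, imposed for every value of its constant $c\ge0$. Condition (iii)
bounds the near-optimality dimension by $d$. Larger values of $d$ add nothing,
since there are only $2^h$ nodes at depth $h$.

\paragraph{Verification.}
Here $f(x)$ is the probability that a Markov chain started at $x$ hits an
unsafe set within a given horizon, and an observation says whether one
execution does so. We call an instance with Bernoulli observations a
\emph{verification instance}, and for these we take $\sigma\ge1/2$, so that (i)
holds. Every measurable $f:[0,1)\to[0,1]$ arises with horizon one: from $x$,
move to an absorbing unsafe state with probability $f(x)$, and to an absorbing
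safe state otherwise.

\paragraph{Parameter synthesis.}
Here $x$ is a parameter and an observation is the real-valued reward of one
execution. Any distribution satisfying (i) is allowed.

\medskip
The simple regret of the returned point $\bar x_N$ is $S_N=g(\bar x_N)$. Let
$W(N,b)$ be the supremum over all instances of $\E[S_N]$ for HOO-MB, and let
$\Wver(N,b)$ be the supremum over verification instances. We assume throughout
that $\kappa\ge\kappa_0(\nu,\rho)$, a constant large enough to accommodate our
examples. The symbols $c,C,N_0$ and the constants in $O(\cdot)$ are positive and
depend only on $\sigma,\nu,\rho,d,\kappa$, and on $\delta$ or $\phi$ where these
occur. They never depend on $b$ or $N$.

To check (iii) in examples we use the following immediate fact:
\begin{equation}
\label{eq:count}
\parbox{0.85\linewidth}{if $g\ge\theta\eps_{|u|}$ on $\cell u$, with
$0<\theta\le1$, then no node more than $\log_{1/\rho}(2/\theta)$ levels below
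$u$ is near-optimal.}
\end{equation}

\subsection{A chain with a decoy}
\label{sec:example}

Our first example has its maximum at $0$ and a second, lower peak with a sharp
cusp. It depends on $b$ but not on $N$. Let $k\ge1$ be the least integer with
$\eps_{k-1}\le1/100$, and let $h>k$ be the least integer with
$\eps_h\le\eps_k/(6\sqrt b)$. Put
\[
p=\eps_{k-1},\qquad \Delta=(1-\rho)\eps_h/4=\Theta(b^{-1/2}).
\]
Let $a_j$ be the node with cell $[0,2^{-j})$. For $j\ge k$, let $z_j$ be the
node with cell $[2^{-k},2^{-k}+2^{-j})$. Call a node \emph{outer} if it is
$a_j'$ for some $j>k$, or if it has depth $k$ and is neither $a_k$ nor $z_k$.
Define $f_b=p-g$, where $g(0)=0$, $g(2^{-k})=\Delta$, and
\begin{equation}
\label{eq:example}
g=\begin{cases}
\eps_{|u|-1} & \text{on $\cell u$, for $u$ outer},\\[2pt]
\Delta+\eps_j+(1-\rho)\Delta/j & \text{on $\cell{z_j'}$, for $j>k$}.
\end{cases}
\end{equation}

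We check that this is a verification instance. Since
$2\Delta+\eps_{k+1}\le\eps_k$, we have $g\le\eps_{k-1}$ everywhere. This gives
$0\le f_b\le p$, and also (ii) at depths less than $k$. For $j\ge k$ we have
$g\le\eps_j$ on $\cell{a_j}$, while on $\cell{z_j}$
\[
\Delta\le g\le\Delta+\rho\eps_j+(1-\rho)\Delta\le\Delta+\max\{\Delta,\eps_j\}.
\]
On every other cell $g$ is constant, so (ii) holds. Each depth has at most $2^k$
of the nodes listed in~\eqref{eq:example}, and \eqref{eq:count} applies to them
with $\theta=1$. Hence $|I_j|\le\kappa_0$ for all $j$, and (iii) holds for
every $d$.

\section{Regret of Hierarchical Optimistic Optimization with Mini-Batches}
\label{sec:regret}

We describe the algorithm in Section~\ref{sec:algorithm}, state the bounds in
Section~\ref{sec:analysis}, and discuss their consequences in
Section~\ref{sec:discussion}.

\subsection{The tree search}
\label{sec:algorithm}

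HOO-MB receives $N,b,\sigma,\nu,\rho$ and runs for $M=\lceil N/b\rceil$ rounds.
Put $s=\sigma/\sqrt b$. The tree initially consists of the root, and each round
inserts one node. By \emph{time $m$} we mean the state after $m$ rounds. For a
non-root tree node $v$, let $t_v$ be the number of tree nodes in its subtree,
including $v$, and let $\hat f_v$ be the mean of the $bt_v$ observations made
when these nodes were inserted. At time $m$,
\begin{gather*}
\beta_v=s\sqrt{\frac{2\ln m}{t_v}},\qquad
U_v=\hat f_v+\beta_v+\eps_{|v|},\\
B_v=\min\big\{U_v,\ \max\{B_w: w\text{ a child of }v\}\big\}.
\end{gather*}
Nodes outside the tree have $t_v=0$ and $U_v=B_v=+\infty$.

In each round the algorithm descends from the root, always to a child with the
larger $B$-value, until it meets a node outside the tree. It inserts that node,
chooses a point of its cell, and makes $b$ observations there. The round
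\emph{visits} every node of this path, including the new one, so $t_v$ counts
the visits to $v$. After round $M$ the algorithm returns a point in the cell of
a deepest node of the tree.

This is Algorithm~1 of~\cite{musavi}, where ties among deepest nodes are broken
by $B$-value. For $b=1$ and $\sigma=1$ the search is that of the original
HOO~\cite{bubeck}. Unless stated otherwise, our results hold for all rules for
breaking ties and choosing points within cells. These rules may be randomized
and may depend on the history.

\subsection{Analysis of the worst-case regret}
\label{sec:analysis}

We state the results and outline the arguments. Complete proofs are in the
appendices.

\begin{theorem}
\label{th:main}
Let $\sigma\ge1/2$. For all $N\ge N_0$ and $1\le b\le N$,
\begin{align*}
\Wver(N,b)&\ge c\left(\frac{1}{\sqrt b\,(\ln N)^{C}}
 +\Big(\frac bN\Big)^{1/d}\right),\\
\Wver(N,b)\le W(N,b)&\le C\left(\sqrt{\frac{\ln N}{b}}
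 +\Big(\frac bN\Big)^{1/d}\right).
\end{align*}
\end{theorem}

The first term of the lower bound comes from the example of
Section~\ref{sec:example}. It persists when the confidence widths are enlarged.

\begin{proposition}
\label{pr:trap}
Let $\sigma\ge1/2$, $N\ge N_0$ and $N/b\ge C(\ln N)^6$. On the verification
instance $f_b$, HOO-MB has
\[
\E[S_N]\ge c\,b^{-1/2}(\ln N)^{-C}.
\]
If $\ln m$ in $\beta_v$ is replaced by a fixed nondecreasing function with
$\ln m\le\phi(m)=O(m^{1/7})$, then
$\E[S_N]\ge c\,b^{-1/2}\exp(-C(\ln N)^{6/7})$.
\end{proposition}

\paragraph{Outline.}
Where $f$ is nearly constant, siblings receive comparable numbers of visits. So
outside the decoy the tree stays shallower than some $n=\Theta(\ln N)$. With
probability $n^{-O(1)}$, the first few batches in $a_h$ are so poor that $a_h$
is abandoned until round $n^6$. Meanwhile the algorithm works in the decoy. The
steps in~\eqref{eq:example} have height at least of order $\Delta/j^2$, so each
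$z_j'$ absorbs only $O(j^4\ln n)$ visits, and $z_n$ is inserted before round
$n^6$. Appendix~\ref{app:main} gives the details.

\medskip
Below the best batch size we can also identify the power of $\ln N$.

\begin{theorem}
\label{th:sharp}
Let $\sigma,\delta>0$, and let HOO-MB sample the midpoint of each new cell. For
all $N\ge N_0$ and $1\le b\le N^{2/(d+2)-\delta}$,
\[
\frac{c}{(\ln\ln N)^{C}}\cdot\frac{\ln(2b)}{\sqrt b\,\ln N}
\ \le\ W(N,b)\ \le\
C(\ln\ln N)^2\cdot\frac{\ln(2b)}{\sqrt b\,\ln N}.
\]
The upper bound holds for every sampling rule.
\end{theorem}

\paragraph{Outline.}
For the lower bound (Appendix~\ref{app:lower}) we build a faster decoy, in which
$f$ is high on a thin tube of nodes around a ray. The search follows the tube
and spends only a power of $\ln\ln N$ rounds per level. Thus the maximum needs
to be hidden for only about $\ln N$ rounds. Each of about $\ln(2b)$ nodes above
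the maximizer hides it for that long with probability about $1/\ln N$.

For the upper bound (Appendix~\ref{app:upper}) we show that nothing worse can
happen. A union bound over the optimal ray would lose a factor $\ln N$. We avoid
it by observing that a low $B$-value requires an underestimated node on
\emph{every} ray, and by counting the sets of nodes that meet every ray. The
same count shows that a suboptimal cell cannot become deep while it receives no
more visits than its gap warrants.

\subsection{Discussion of the batch size and the output rule}
\label{sec:discussion}

\textbf{Batch size.}
For $b=\lceil N^\alpha\rceil$ with $0\le\alpha\le1$, Theorem~\ref{th:main} gives
\[
\Wver(N,b)=N^{-\min\{\alpha/2,\ (1-\alpha)/d\}+o(1)} .
\]
The corresponding exponent in~\eqref{eq:claim} is $(1-\alpha)/(d+2)$. Hence
\eqref{eq:claim} fails by a power of $N$ when $\alpha<2/(d+4)$, and is loose by a
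power of $N$ when $2/(d+4)<\alpha<1$. The choice
$b=\lceil N^{2/(d+2)}(\ln N)^{d/(d+2)}\rceil$ gives regret
$O((\ln N/N)^{1/(d+2)})$ with a tree of $O(N^{d/(d+2)})$ nodes. Until $\alpha$
reaches $2/(d+2)$, increasing it improves both accuracy and memory.

\medskip\noindent
\textbf{Output rule.}
The argument for~\eqref{eq:claim} in~\cite{musavi} bounds the cumulative regret,
and thereby the regret of a random sampled point. It then transfers this bound
to the returned point, regarded as the best point sampled.
Proposition~\ref{pr:trap} shows that the conclusion fails, even if the constant
in~\eqref{eq:claim} may depend on the instance. Our results do not contradict
the guarantees for cumulative regret or for a randomly chosen output.

\medskip\noindent
\textbf{Scope.}
The U-shape proved here is a worst-case statement. It has the form reported
in~\cite{musavi}, but we do not claim that their benchmarks contain a decoy. Our
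decoys are rough away from the maximum. Definition~\ref{def:class} permits this,
while a global Lipschitz condition would not. We also analyze a single run, and
not the final comparison of several runs that HooVer performs.

\section{Conclusions}

Up to logarithmic factors, the worst-case expected regret of HOO-MB on the
instances of Definition~\ref{def:class} is $b^{-1/2}+(b/N)^{1/d}$. Mini-batches
were introduced to save memory, but in the worst case they are also necessary
for the deepest node to converge at a polynomial rate. The exact power of
$\ln\ln N$ in Theorem~\ref{th:sharp}, the exact power of $\ln N$ for Bernoulli
observations, and the regret for globally Lipschitz objectives are not
determined here.

\begin{thebibliography}{99}

\bibitem{bubeck}
S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari.
X-armed bandits.
\emph{Journal of Machine Learning Research}, 12:1655--1695, 2011.

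\bibitem{sen}
R.~Sen, K.~Kandasamy, and S.~Shakkottai.
Noisy blackbox optimization with multi-fidelity queries: A tree search approach.
arXiv:1810.10482, 2018.

\bibitem{grill}
J.-B.~Grill, M.~Valko, and R.~Munos.
Black-box optimization of noisy functions with unknown smoothness.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{musavi}
N.~Musavi, D.~Sun, S.~Mitra, G.~Dullerud, and S.~Shakkottai.
Verification and parameter synthesis for stochastic systems using optimistic
optimization. arXiv:1911.01537, 2019.

\bibitem{hyhoover}
N.~Musavi et al.
HyHooVer: Verification and parameter synthesis in stochastic systems with hybrid
state space using optimistic optimization.
\emph{IEEE Open Journal of Control Systems}, 2023.

\bibitem{audibert}
J.-Y.~Audibert, R.~Munos, and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed
bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

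\bibitem{salomon}
A.~Salomon and J.-Y.~Audibert.
Robustness of anytime bandit policies. arXiv:1107.4506, 2011.

\bibitem{fan}
L.~Fan and P.~W.~Glynn.
The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\bibitem{coquelin}
P.-A.~Coquelin and R.~Munos.
Bandit algorithms for tree search.
In \emph{Uncertainty in Artificial Intelligence}, 2007.

\bibitem{orseau}
L.~Orseau and R.~Munos.
Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.

\bibitem{valko}
M.~Valko, A.~Carpentier, and R.~Munos.
Stochastic simultaneous optimistic optimization.
In \emph{International Conference on Machine Learning}, 2013.

\end{thebibliography}

\appendix

\section{Appendix: Proofs of Proposition~\ref{pr:trap} and Theorem~\ref{th:main}}
\label{app:main}

\subsection{Basic properties of the search}

Everything in this subsection remains true when $\ln m$ is replaced in $\beta_v$
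by $\phi(m)\ge\ln m$.

By its recursion, $B_v$ is the maximum over rays from $v$ of the minimum of $U$
along the ray. Moreover, $B$-values do not decrease along the selected path.
Hence, if the round after time $m$ visits a non-root node $u$, then at time $m$
\begin{align}
U_u&\ge\min_{w\in\pi}U_w
 &&\text{for every ray $\pi$ from $u'$},\label{eq:sibling}\\
U_u&\ge\min_{w\in\pi}U_w
 &&\text{for every ray $\pi$ from a node of depth $1$}.\label{eq:root}
\end{align}
In particular, if $u$ is already in the tree, then so is $u'$.

The \emph{error} of a batch is its mean minus the value of $f$ at its point. Let
$e_v$ be the average error of the $t_v$ batches counted in $\hat f_v$. Then
\begin{equation}
\label{eq:U}
\inf_{\cell v}f\ \le\ U_v-e_v-\beta_v-\eps_{|v|}\ \le\ \sup_{\cell v}f .
\end{equation}
Given the past and the choices of the current round, a batch error is centered
and $s^2$-sub-Gaussian. So $\exp(\lambda t_ve_v-\lambda^2s^2t_v/2)$ is a
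supermartingale with initial value $1$ for every real $\lambda$. This holds for a
fixed node $v$, and also for the node inserted in a fixed round. Optional
stopping gives, for $x\ge0$,
\begin{equation}
\label{eq:chernoff}
\Prob(t_v\text{ reaches }t,\text{ and then }e_v\ge x)\le e^{-tx^2/(2s^2)} .
\end{equation}

\begin{lemma}
\label{l:balance}
Suppose that the round after time $m\ge2$ visits a non-root node $u$ that is
already in the tree. Suppose that at time $m$ we have $U_u\le\mu+K\beta_u$, and
that some ray from $u'$ has $U_w\ge\mu+\beta_w/2$ at all its tree nodes. Then
$t_{u'}\ge t_u/(4K^2)$.
\end{lemma}

\begin{proof}
The node $u'$ is in the tree, and $\beta_w\ge\beta_{u'}$ along the ray. So
\eqref{eq:sibling} gives $K\beta_u\ge\beta_{u'}/2$, which is the claim. \qed
\end{proof}

Let $k_N$ be the least integer with $2\eps_{k_N}\le\sigma/N$, and put
\[
n=k_N+\lceil101\ln N\rceil+1=\Theta(\ln N).
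\]

\begin{lemma}
\label{l:shallow}
Let $N\ge N_0$ and $|v|=k_N$. Suppose that $f$ varies by at most $\eps_{k_N}$ on
$\cell v$, and that $-\beta_w/2\le e_w\le3\beta_w$ at all times $m\ge2$ for all
tree nodes $w$ in the subtree of $v$. Then no node of depth $n$ is ever inserted
in this subtree.
\end{lemma}

\begin{proof}
Let $\mu=\inf_{\cell v}f$. Since $\beta_w\ge s/\sqrt M\ge\sigma/N\ge2\eps_{k_N}$,
inequality~\eqref{eq:U} gives $\mu+\beta_w/2\le U_w\le\mu+5\beta_w$ throughout the
subtree. If a node of depth $n$ is about to be inserted, apply
Lemma~\ref{l:balance} with $K=5$ to its ancestors of depths $k_N+1,\dots,n-1$.
Each step up the path multiplies the count by at least $1.01$. So
$t_v\ge1.01^{101\ln N}>N\ge M$, a contradiction. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{pr:trap}}

We use the notation of Section~\ref{sec:example} and a general $\phi$, which may
be $\ln$. Put
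\[
m_1=n^6\le M,\qquad
t_0=\lceil2s^2\phi(m_1)/\eps_h^2\rceil=O(\phi(m_1))=O(n^{6/7}).
\]
Both claims follow once we prove
\begin{equation}
\label{eq:goal}
\Prob(S_N\ge\Delta)\ge\exp(-C\phi(m_1)).
\end{equation}
We have $h\le\frac12\log_{1/\rho}N+O(1)$ and $k_N=\log_{1/\rho}N+O(1)$. Hence
$h+t_0\le k_N$ for large $N$.

\paragraph{Step 1: hiding the maximum.}
Generate the $bt_0$ observations of the first $t_0$ visits to $a_h$ as
$\mathbf 1\{V_i\le f_b(x)\}$, where $x$ is the sampled point and the $V_i$ are
independent and uniform on $[0,1]$. Generate all other observations from
separate randomness. Let $E$ be the event that at most $(p-3\eps_h)bt_0$ of the
$V_i$ are at most $p$. On $E$, whenever $m\le m_1$ and $t_{a_h}=t_0$,
\begin{equation}
\label{eq:blocked}
U_{a_h}\le(p-3\eps_h)+\eps_h+\eps_h<p-2\Delta .
\end{equation}

To bound $\Prob(E)$, note that $1\le bt_0\eps_h^2\le C\phi(m_1)$. Let $Q$ be the
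law under which the indicators $\mathbf 1\{V_i\le p\}$ are independent with mean
$p-4\eps_h>0$. Chebyshev's inequality gives $Q(E)\ge3/4$. The relative entropy of
$Q$ with respect to their true law is at most $16bt_0\eps_h^2/(p(1-p))$. By the
data processing inequality it is at least $Q(E)\ln(1/\Prob(E))-\ln2$. Therefore
$\Prob(E)\ge\exp(-C\phi(m_1))$.

\paragraph{Step 2: the remaining noise.}
Call a node \emph{clean} if it is incomparable with $a_h$ or has depth at least
$k_N$. The first $t_0$ visits to $a_h$ end at depths less than $h+t_0\le k_N$, so
they visit no clean node. Let $G$ be the event that
$-\beta_w/2\le e_w\le3\beta_w$ for all clean tree nodes $w$ at all times $m\ge2$.

Conditionally on the $V_i$, inequality~\eqref{eq:chernoff} still applies to clean
nodes. A Bernoulli variable $y$ with mean $q\le p$ satisfies
\[
\E e^{-\lambda(y-q)}\le\exp\big(q(e^{-\lambda}-1+\lambda)\big)\le e^{p\lambda^2/2}
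\qquad(\lambda\ge0).
\]
So~\eqref{eq:chernoff} also applies to $-e_w$, with $p/b\le s^2/25$ in place of
$s^2$. Fix a time $m$, an insertion round at most $m$, and a count at most $m$.
The corresponding lower and upper inequalities in $G$ fail with probability at
most $m^{-25/4}$ and $m^{-9}$, respectively. Hence
\[
\Prob(G^c\mid E)\le\sum_{m\ge2}m^2\big(m^{-6}+m^{-9}\big)<\tfrac12 .
\]

\paragraph{Step 3: the decoy becomes deep.}
Assume $E\cap G$. At times $m\ge2$, \eqref{eq:example} and~\eqref{eq:U} give
\begin{equation}
\label{eq:decoy}
U_{z_j}\ge p-\Delta-\frac{(1-\rho)\Delta}{j+1}\ge p-2\Delta\qquad(j\ge k).
\end{equation}
For $1\le j<k$ we have $U_{a_j}\ge\eps_j\ge p$, because observations are
nonnegative. By~\eqref{eq:root}, every non-root node visited from round $3$ on has
$U\ge p-2\Delta$ just before the visit. We now count visits during the first
$m_1$ rounds.
\begin{itemize}
\item The node $a_h$ receives at most $t_0$ visits, by~\eqref{eq:blocked}. (Since
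$h\ge2$, it cannot be revisited before round $3$.)
\item An outer node $u$ with $|u|\le h$ has $U_u\le p-4\Delta+4\beta_u$. From
round $3$ on it is revisited only if $2\beta_u\ge\Delta$. Since
$\Delta=\Theta(s)$, it receives $O(\phi(m_1))$ visits.
\item For $k<j\le n$ we have
$U_{z_j'}\le p-\Delta-(1-\rho)\Delta/j+4\beta_{z_j'}$. By~\eqref{eq:sibling}
and~\eqref{eq:decoy}, the node $z_j'$ is revisited only if
$4\beta_{z_j'}\ge(1-\rho)\Delta/(j(j+1))$. It receives $O(n^4\phi(m_1))$ visits.
\end{itemize}
A round that visits neither $z_n$ nor any of these $O(n)$ nodes inserts a node of
depth less than $k$, or some $a_j$ or $z_j$ with $j<n$. There are $O(n)$ such
rounds. Since $O(n^5\phi(m_1))=O(n^{41/7})<m_1$ for large $N$, the node $z_n$ is
inserted by round $m_1$.

Finally, every node of depth $k_N$ outside the subtree of $z_k$ satisfies the
hypotheses of Lemma~\ref{l:shallow}, since it is $a_{k_N}$ or $f_b$ is constant on
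its cell. So all deepest nodes of the final tree lie below $z_k$, where
$g\ge\Delta$. This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Upper bound.}
Let $R$ be the largest absolute error of the $M$ batches, and let
$\Gamma=2R+s\sqrt{2\ln M}$. The sub-Gaussian maximal inequality gives
$\E\Gamma\le3s\sqrt{2\ln(2M)}$. On the ray of cells containing the maximizer,
(ii) and~\eqref{eq:U} give $U\ge f^*-R$ at all times. A non-root node $u$ with a
child in the final tree has been revisited. So \eqref{eq:root} and~\eqref{eq:U}
give
\[
\Delta_u\le\eps_{|u|}+\Gamma ,
\]
and this is trivial for the root.

Let $H$ be the final depth. If $\eps_{H-1}\ge\Gamma$, then every node with a child
in the tree is near-optimal. In that case $M\le2\sum_{j<H}|I_j|\le C\rho^{-dH}$.
Thus in all cases $\eps_{H-1}\le\Gamma+CM^{-1/d}$. Applying (ii) to the parent $u$
of the returned node gives
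\[
S_N\le2\Delta_u+\eps_{H-1}\le5\Gamma+CM^{-1/d}.
\]
Taking expectations proves the upper bound.

\paragraph{Lower bound.}
We first show $\Wver\ge cM^{-1/d}$ by the usual method of hiding a peak in a
plateau. Choose $j$ with $4M\le2^j<8M$, and now let $h$ be the least integer with
$\rho^{-dh}\ge2^j$. Then $\rho^h\ge cM^{-1/d}$, and $h\ge j$ because
$\rho^{-d}\le2$. Let $\theta=\min\{1,1/\nu\}$.

For each of the $2^j$ nodes $w$ of depth $h$ below $a_{h-j}$, let
$w_0,w_1,\dots$ be the ray of cells containing the left endpoint of $\cell w$.
Define $f^w=1-g^w$, where $g^w$ vanishes at this endpoint and, for $i\ge1$,
\[
g^w=\theta\eps_h\ \text{ on $\cell{w_i'}$ if $h-j<i\le h$},\qquad
g^w=\theta\eps_i\ \text{ on $\cell{w_i'}$ otherwise}.
\]
Condition (ii) holds because $g^w\le\eps_i$ on $\cell{w_i}$ and $g^w$ is constant
on all other cells. For (iii), let $D=\log_{1/\rho}(2/\theta)$. At depth $i\le h$
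the subtree of $a_{h-j}$ has at most $2^{j-(h-i)}\le\rho^{-di}$ nodes. At depth
$i\le h+D$ it therefore has at most $2^D\rho^{-di}$ nodes. By~\eqref{eq:count},
all other near-optimal nodes lie within $D+1$ levels of the ray, and there are
$O(2^D)$ such nodes per depth. So $f^w$ is a verification instance.

Outside $\cell w$, each $f^w$ agrees with one function $f^0$ that is constant on
$\cell{a_{h-j}}$. Run the algorithm on $f^0$. Its sampled points and its output
meet at most $M+1\le2^{j-1}$ of the cells $\cell w$. So some $\cell w$ is avoided
with probability at least $1/2$. This event has the same probability under $f^w$,
and on it $S_N\ge\theta\eps_h$. Hence
$\Wver\ge cM^{-1/d}\ge c(b/(2N))^{1/d}$.

If $N/b\ge C(\ln N)^6$, Proposition~\ref{pr:trap} supplies the other term of the
lower bound. Otherwise $M^{-1/d}\ge c(\ln N)^{-6/d}$ already dominates that
term. \qed

\section{Appendix: Proof of the lower bound in Theorem~\ref{th:sharp}}
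\label{app:lower}

We keep $k_N$ and $n$ from Appendix~\ref{app:main} and put $\ell=\ln n$. Let $a_j$
and $z_j$ be the nodes with cells $[0,2^{-j})$ and $[\frac12,\frac12+2^{-j})$. Put
\[
r=\lceil\log_{17/16}(\ell^5)\rceil,\qquad T=2^{r+1},
\]
so that $\ell^5\le T\le\ell^{O(1)}$. Let $h$ and $\bar h$ be the least integers
with $\eps_h\le s/\sqrt\ell$ and $\eps_{\bar h}\le s/\sqrt T$. For large $N$ we
have $\max\{2,c\ln(2b)\}\le h<k_N$ and $1\le2^{\bar h-h}\le\ell^{O(1)}$. Let
$\Delta=(1-\rho)\eps_h/4=\Theta(s/\sqrt\ell)$.

\paragraph{The instance.}
For each node $u_0$ of depth $\bar h$ in the subtree of $z_h$, let
$u_0,u_1,\dots$ be the leftmost ray from it. Call a node \emph{high} if it is some
$u_j$, or if for some $j\ge1$ it lies in the subtree of $u_j'$ at most $r$ levels
below $u_j'$. Call the other descendants of $u_0$ \emph{low}. The subtree of each
$u_j'$ has fewer than $T$ high nodes.

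Let $f=-g$, where $g(0)=0$, and $g=\eps_{j-1}$ on $\cell{a_j'}$ for $j\ge2$ and on
$\cell{z_j'}$ for $2\le j\le h$. On $\cell{z_h}$, let $g=\Delta$ at the midpoints
of high nodes and $g=2\Delta$ elsewhere. Distinct nodes have distinct midpoints,
so $g=2\Delta$ at the midpoints of low nodes. Observations at the midpoints of
$a_1,\dots,a_h$ are Gaussian with variance $\sigma^2$. All other observations are
exact.

We have $g\le\eps_j$ on $\cell{a_j}$ for all $j$, and on $\cell{z_j}$ for $j\le h$.
For $v$ below $z_h$ we have $g\le2\Delta\le2\Delta_v$ on $\cell v$. On every other
cell $g$ is constant. This proves (ii). Condition (iii) follows
from~\eqref{eq:count}, applied to $z_h$, to $a_j'$ for $j\ge2$, and to $z_j'$ for
$2\le j\le h$.

\begin{lemma}
\label{l:tube}
For $N\ge N_0$, each node $u_j'$ with $j\ge1$ receives at most $2T$ visits during
the first $n^2$ rounds.
\end{lemma}

\begin{proof}
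Let $\low(w)$ be the number of low tree nodes in the subtree of $w$, and let
$\mu=f^*-\Delta$. Every tree node $w$ in the subtree of $u_0$ has
\begin{equation}
\label{eq:tubeU}
U_w=\mu-\Delta\,\low(w)/t_w+\beta_w+\eps_{|w|}.
\end{equation}
Consider the time just before the first low node is inserted below $u_j'$. Every
tree node $w$ in the subtree of $u_j'$ has $\low(w)=0$ and $t_w<T$. So
$\eps_{|w|}\le s/\sqrt T\le\beta_w$ and $\mu+\beta_w\le U_w\le\mu+2\beta_w$. Apply
Lemma~\ref{l:balance} with $K=2$ to the $r$ high nodes of the path strictly below
$u_j'$. This shows that, at this time and ever after,
\begin{equation}
\label{eq:large}
t_{u_j'}\ge(17/16)^r\ge\ell^5 .
\end{equation}

Let $\eta=1/(6\ell)$. We prove by induction on the time $m\le n^2$ that, for every
$j\ge1$ with $\low(u_j')>0$, the node $u_j$ is in the tree and
\begin{equation}
\label{eq:invariant}
\low(u_j')/t_{u_j'}\le\eta\,(1+\ln t_{u_j}).
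\end{equation}
At any time at which this holds we also have, with $0\ln0=0$,
\begin{equation}
\label{eq:spine}
\low(u_j)\le\eta\,t_{u_j}\ln t_{u_j}\qquad(j\ge0).
\end{equation}
To see this, use downward induction on $j$, starting outside the tree. Write
$t=t_{u_j}$ and $t'=t_{u_j'}$. If $t=0$, then $\low(u_{j-1})=0$. Otherwise the
convexity of $x\ln x$ gives
\[
\low(u_{j-1})=\low(u_j)+\low(u_j')
\le\eta\big(t\ln t+t'(1+\ln t)\big)\le\eta\,(t+t')\ln(t+t'),
\]
and $t+t'<t_{u_{j-1}}$.

Only a round that inserts a low node below $u_j'$ can
violate~\eqref{eq:invariant}. Just before such a round, $u_j'$ is in the tree, and
hence so is $u_j$. By~\eqref{eq:sibling}, \eqref{eq:tubeU} and~\eqref{eq:spine},
\[
U_{u_j'}\ge\min_{i\ge j}U_{u_i}\ge\mu-\Delta\eta\ln t_{u_j}.
\]
By~\eqref{eq:large} and $\ln m\le2\ell$ we have $\beta_{u_j'}\le2s/\ell^2$.
So~\eqref{eq:tubeU} yields
\[
\frac{\low(u_j')}{t_{u_j'}}
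\le\eta\ln t_{u_j}+\frac{\beta_{u_j'}+\eps_{\bar h}}{\Delta}
\le\eta\ln t_{u_j}+O(\ell^{-3/2}).
\]
The insertion raises the left side by at most $\ell^{-5}$. For large $N$ the two
error terms sum to at most $\eta$, which completes the induction.

By~\eqref{eq:invariant}, the fraction of low nodes in the subtree of $u_j'$ is at
most $\eta(1+2\ell)\le1/2$. Since this subtree has fewer than $T$ high nodes,
$t_{u_j'}\le2T$. \qed
\end{proof}

Put $m_1=2^{\bar h-h+1}n(2T+2)$. Then $n\ell^5\le m_1\le n\ell^{O(1)}$, and
$m_1\le\min\{n^2,M\}$ for large $N$. Draw in advance the errors
$\xi_1,\dots,\xi_h$ of the batches at the midpoints of $a_1,\dots,a_h$. They are
independent centered Gaussians with variance $s^2$. Let $E$ be the event that
\begin{equation}
\label{eq:bad}
\xi_j<-s\sqrt{2\ln m_1}-2\Delta
\end{equation}
for some $j\le h$. The number $x=\sqrt{2\ln m_1}+2\Delta/s$ satisfies
$x^2/2=\ln m_1+O(1)$. So each $j$ satisfies~\eqref{eq:bad} with probability at
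least $cx^{-1}e^{-x^2/2}$, which is of order $1/(m_1\sqrt\ell)$. By independence
and $h\le m_1$,
\[
\Prob(E)\ge\frac{c\,h}{m_1\sqrt\ell}.
\]

Assume $E$, and consider the first $m_1$ rounds. Along the ray $z_1,z_2,\dots$ we
always have $U\ge f^*-2\Delta$. By~\eqref{eq:root}, the same holds at every
visited non-root node just before the visit. The midpoint of $a_j$ lies in
$\cell{a_{j+1}'}$, where $g=\eps_j$. So while $t_{a_j}=1$ we have
$U_{a_j}=f^*+\xi_j+s\sqrt{2\ln m}$. A node $a_j$ satisfying~\eqref{eq:bad} is
therefore visited at most once, and hence so is $a_h$.

Each of the nodes $a_j'$ and $z_j'$ with $2\le j\le h$ has exact observations, and
so has $U\le f^*-4\Delta+\beta$. It is revisited only if $\beta\ge2\Delta$, and
thus receives $O(\ell^2)$ visits. It follows that at most
$O(h\ell^2)+2^{\bar h-h}\le m_1/2$ rounds visit none of the $2^{\bar h-h}$ nodes
$u_0$. Some $u_0$ therefore receives at least $n(2T+2)$ visits. If its descendant
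$u_n$ were not in the tree, Lemma~\ref{l:tube} would give $t_{u_0}\le n+2Tn$. So
the tree reaches depth at least $n$ below $z_1$.

Lemma~\ref{l:shallow} applies to every node of depth $k_N$ below $a_1$, since all
errors in its subtree vanish. Hence the returned point lies in $\cell{z_1}$, where
$g\ge\Delta$. We conclude that
\[
\E[S_N]\ge\Delta\,\Prob(E)\ge\frac{c\,s\ln(2b)}{n\,\ell^{C}} .
\]
Since $n=\Theta(\ln N)$, this is the claimed bound. \qed

\section{Appendix: Proof of the upper bound in Theorem~\ref{th:sharp}}
\label{app:upper}

Fix any instance. Put $L=\ln N$ and $n_0=\lfloor\delta L/2\rfloor$, with $N$
large. For $\gamma\ge0$, summing~\eqref{eq:chernoff} over times, insertion rounds
and counts gives
\begin{equation}
\label{eq:over}
\begin{split}
&\Prob(e_w\ge3\beta_w+\gamma\text{ for some tree node $w$ at some time }m\ge n_0)\\
&\qquad\le\sum_{m\ge n_0}m^{2}m^{-9}e^{-\gamma^2/(2s^2)}
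\le n_0^{-5}e^{-\gamma^2/(2s^2)} .
\end{split}
\end{equation}

Underestimates need more care. Let $\theta\in\{\frac12,1\}$ and $\gamma\ge0$. Call
a non-root node $w$ \emph{$(\theta,\gamma)$-unlucky} if at some time $m\ge n_0$ it
is in the tree and $e_w\le-\theta\beta_w-\gamma$. Call a non-root node $v$
\emph{$(\theta,\gamma)$-obstructed} if every ray from $v$ contains an unlucky
node. In particular, an unlucky node is obstructed. The next lemma combines the
standard peeling device with a Peierls-type count.

\begin{lemma}
\label{l:cuts}
Any $j$ fixed, pairwise incomparable nodes are all $(\theta,\gamma)$-obstructed
with probability at most $(2q)^j$, where
\[
q=C(\ln n_0)^2\,n_0^{-\theta^2}\,e^{-\gamma^2/(4s^2)} .
\]
\end{lemma}

\begin{proof}
Let $l(t)=\ln\max\{t,n_0\}\ge2$ and $y(t)=(2\theta^2l(t)+\gamma^2/s^2)^{1/2}$. Put
$X_w=-t_we_w/s$. Since $1\le t_w\le m$, an unlucky node has
$X_w\ge y(t_w)\sqrt{t_w}$ at some time. Define $\tau_0=1$,
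$\tau_{i+1}=\tau_i(1+1/l(\tau_i))$, and
\[
\lambda_i=\frac{y(\tau_i)\sqrt{\tau_i}}{\tau_{i+1}},\qquad
x_i=\frac{y(\tau_i)^2\,\tau_i}{2\tau_{i+1}}
\ \ge\ \theta^2l(\tau_i)-1+\frac{\gamma^2}{4s^2}.
\]
If $\tau_i\le t_w<\tau_{i+1}$ and $X_w\ge y(t_w)\sqrt{t_w}$, then the
supermartingale $\exp(\lambda_iX_w-\lambda_i^2t_w/2)$ is at least $e^{x_i}$. Each
interval $[2^k,2^{k+1})$ contains $O(l(2^k))$ of the $\tau_i$, so
\[
\sum_ie^{-x_i}\le Ce^{-\gamma^2/(4s^2)}\sum_{k\ge0}l(2^k)\,e^{-\theta^2l(2^k)}\le q .
\]

Fix $k$ pairwise incomparable nodes, and an index $i$ for each. Stop each node's
supermartingale when it reaches its threshold $e^{x_i}$. A round changes at most
one of these processes, and which one is known before the batch is drawn. Their
product is therefore a supermartingale. By Markov's inequality, all thresholds
are reached with probability at most the product of the numbers $e^{-x_i}$.
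Summing over the indices shows that the $k$ nodes are all unlucky with
probability at most $q^k$.

If $v$ is obstructed, the topmost unlucky nodes of its subtree are the leaves of a
finite full binary tree rooted at $v$. There are at most $4^{k-1}$ such trees with
$k$ leaves. The leaves obtained from incomparable nodes $v$ are pairwise
incomparable. A union bound gives probability at most
$\big(\sum_{k\ge1}4^{k-1}q^k\big)^j\le(2q)^j$, since $q\le1/8$ for large $N$. \qed
\end{proof}

Let $h_1=O(L)$ be the least integer with $\eps_{h_1}\le s/L$. The assumption on
$b$ gives $M\ge b^{d/2}N^\delta$, and hence
\begin{equation}
\label{eq:few}
\rho^{-dh_1}\le CL^db^{d/2}\le CL^dMN^{-\delta}.
\end{equation}
As in~\cite{bubeck}, let $J_h$ be the set of nodes of depth $h$ that are not
near-optimal but whose parent is. Let $A_h$ be the event that the returned point
lies in the cell of a node of $J_h$. By (ii), $g\le4\eps_h$ on the cells of $I_h$.
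Every point lies in a cell of $I_{h_1}$ or of some $J_h$ with $h\le h_1$. So
\begin{equation}
\label{eq:decomposition}
\E[S_N]\le\frac{4s}{L}+\sum_{h=1}^{h_1}4\eps_{h-1}\Prob(A_h).
\end{equation}

Fix $1\le h\le h_1$, and let $h^+=h+O(1)$ be the least integer with
$\eps_{h^+}\le\eps_h/4$. Let $v_j^*$ be the node of depth $j$ whose cell contains
the maximizer. Let $F_h$ be the event that none of $v_1^*,\dots,v_{h^+}^*$ is
$(1,\eps_h/4)$-obstructed, and that the event in~\eqref{eq:over} does not occur
for $\gamma=\eps_h/4$. By Lemma~\ref{l:cuts} with $j=1$ and~\eqref{eq:over},
\begin{equation}
\label{eq:Fh}
\Prob(F_h^c)\le Ch\,\frac{(\ln L)^2}{L}\,\exp\Big(-\frac{\eps_h^2}{64s^2}\Big).
\end{equation}

\paragraph{Step 1: on $F_h$, suboptimal nodes receive few visits.}
There is a ray from $v_1^*$ through $v_{h^+}^*$ with no $(1,\eps_h/4)$-unlucky
node. We have $g\le\eps_j$ on $\cell{v_j^*}$, and in particular $g\le\eps_h/4$ on
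$\cell{v_{h^+}^*}$. By~\eqref{eq:U}, $U\ge f^*-\eps_h/2$ along this ray at all
times $m\ge n_0$. At these times, a tree node $v\in J_j$ with $j\le h$ has
$U_v\le f^*-\eps_j+4\beta_v+\eps_h/4$. By~\eqref{eq:root}, it is revisited after
time $m\ge n_0$ only if
\begin{equation}
\label{eq:wide}
\beta_v\ge\eps_j/16 .
\end{equation}
Since $\eps_j\ge\rho s/L$ and $\ln M\le L$, it receives at most $CL^3$ visits in
the whole run.

\paragraph{Step 2: on $F_h$, the tree is deep.}
Every round inserts a near-optimal node of depth less than $h$, or visits some
$J_j$ with $j\le h$, or visits $I_h$. By (iii) and~\eqref{eq:few}, the sets $I_j$
and $J_j$ with $j\le h$ have at most $CL^dMN^{-\delta}$ nodes in total. By Step~1,
at least $M/2$ rounds visit $I_h$. So some node of $I_h$ receives at least
$N^{\delta/2}$ visits. The final depth is therefore at least
\[
h+\log_2\big(N^{\delta/2}\big)-1\ge h+n_0+1 .
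\]

\paragraph{Step 3: suboptimal cells are not that deep.}
Assume $F_h\cap A_h$, and consider the time $m$ just before the returned node is
inserted. By Step~2, the selected path contains consecutive tree nodes
$v=w_0,w_1,\dots,w_{n_0}$ with $v\in J_h$. In particular $m\ge t_v>n_0$, and
\eqref{eq:wide} gives
\begin{equation}
\label{eq:smallgap}
\eps_h\le16\beta_v\le16s\sqrt{2L/n_0}\le Cs .
\end{equation}

Let $G$ be the event that both of the following hold:
\begin{itemize}
\item the event in~\eqref{eq:over} does not occur for $\gamma=0$;
\item on every path from the root to depth $h_1+n_0$, fewer than $n_0/2$ nodes have
a $(\frac12,0)$-obstructed sibling.
\end{itemize}
The siblings along a path are pairwise incomparable. There are at most
$4^{h_1+n_0}=e^{O(L)}$ choices of a path together with a subset of its siblings.
So Lemma~\ref{l:cuts} gives
\[
\Prob(G^c)\le n_0^{-5}+e^{O(L)}\big(C(\ln n_0)^2n_0^{-1/4}\big)^{n_0/2}\le CL^{-5}.
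\]

Suppose that $G$ also holds. Put $\mu=f^*-4\eps_{h-1}$, so that $f\ge\mu$ on
$\cell v$. Since $\Delta_v>2\eps_h$ and $\eps_h\le16\beta_v\le16\beta_{w_i}$,
inequality~\eqref{eq:U} gives
\[
U_{w_i}\le f^*+4\beta_{w_i}\le\mu+K\beta_{w_i},\qquad K=4+64/\rho .
\]
For at least $n_0/2$ indices $1\le i\le n_0$, the sibling $w_i'$ is not
$(\frac12,0)$-obstructed. For each of them, some ray from $w_i'$ has
$U_w\ge\mu+\beta_w/2$ at all its tree nodes. Lemma~\ref{l:balance} now gives
$t_v\ge(1+1/(4K^2))^{n_0/2}$. For large $N$ this contradicts the bound
$t_v\le CL^3$ of Step~1.

Thus $F_h\cap A_h\subseteq G^c$, and by~\eqref{eq:smallgap} the event
$F_h\cap A_h$ is empty unless $\eps_h\le Cs$.

\paragraph{Step 4: summation.}
We have shown that
$\Prob(A_h)\le\Prob(F_h^c)+CL^{-5}\,\mathbf 1\{\eps_h\le Cs\}$. Substituting this
and~\eqref{eq:Fh} into~\eqref{eq:decomposition} gives
\[
\E[S_N]\le\frac{Cs}{L}
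+C\,\frac{(\ln L)^2}{L}\sum_{h\ge1}h\,\eps_h\exp\Big(-\frac{\eps_h^2}{64s^2}\Big).
\]
Let $h_s=\log_{1/\rho}(\nu/s)$, so that $\eps_h=s\rho^{h-h_s}$ and
$|h_s|\le C\ln(2b)$. The $h$-th term of the sum is at most $Csh\rho^{|h-h_s|}$, so
the sum is at most $Cs\ln(2b)$. Since $s=\sigma/\sqrt b$, this completes the proof
of Theorem~\ref{th:sharp}. \qed

\end{document}
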